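\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Identifiability of Two-Layer Stochastic Differential Equations\\
without Interventions or Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when stationary data determine a stochastic differential equation (SDE) whose drift is a two-layer network of width $r$. The known guarantees need on the order of $r^2$ interventions and are exact only in the limit of zero noise. We prove that one stationary distribution suffices at every positive noise level. For any Lipschitz activations that are not affine, and almost all weights, it determines the weights, the activations and the noise level up to the usual symmetries. The dynamics may have several stable equilibria. We also settle the setting in which only two moments are observed and the noise is small. There, for $r\ge2$, two interventions are necessary and sufficient, and $O(\log r)$ interventions give polynomial error bounds with unknown activations.
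\end{abstract}

\section{Introduction}

Many systems can be measured only once. Sequencing a cell destroys it, so a model of gene regulation must often be fitted to a population at steady state. A common approach treats the data as samples from the stationary distribution of an SDE and uses the fitted drift to predict the effect of perturbations \citep{varando,lorch}. Such predictions are justified only if the data determine the drift. In general they do not, because stationarity is one scalar equation for a whole vector field.

\citet{zweig} studied this problem for low-rank drifts in $\R^n$ under shift interventions. For linear drifts with a rank-$r$ interaction, they showed that $r$ interventions suffice and $r-2$ do not. Their nonlinear results concern
\begin{equation}\label{eq:drift}
v(x)=A\sigma(Bx)-x,\qquad A\in\R^{n\times r},\quad B\in\R^{r\times n},
\end{equation}
with $\sigma$ acting coordinatewise. For contractive dynamics and large $n$, they recover $A$ and $B$ from $k\gtrsim r^2$ interventions, with an error that vanishes as the noise tends to zero. They leave larger noise open, and conjecture that a unique equilibrium is not needed. Their bounds make the nonlinear model look more expensive than the linear one, which prompts our question:
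\begin{center}
\textit{Does a nonlinear low-rank drift require interventions at all?}
\end{center}

\paragraph{Contributions} We show that generically it does not.
\begin{itemize}
\item One stationary distribution identifies \eqref{eq:drift} exactly, at any noise level, for every $n>2r$ and almost every $A$ (Theorem~\ref{thm:main}). The activations are unknown, and need only be Lipschitz and not affine. Contractivity is replaced by dissipativity at infinity.
\item With the assumptions and moment data of \citet{zweig}, two interventions suffice, and $O(\log r)$ give a polynomial error bound without knowledge of the activations (Theorem~\ref{thm:moments}).
\item For $r\ge2$, the limiting moments of one intervention do not suffice, so two is optimal (Proposition~\ref{prop:one}).
\end{itemize}

\section{Setup}

\subsection{Notation}

The columns of $A$ are $a_j$, the rows of $B$ are $b_j^T$, and $\sigma(z)=(\sigma_1(z_1),\dots,\sigma_r(z_r))$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $X$, we write $s_l(X)$ for its $l$th largest singular value, $X^\dag$ for its pseudoinverse, $P_X=XX^\dag$ and $P_X^\perp=I-P_X$. The Jacobian of a map $f$ is $Jf$, and the characteristic function of a law $\mu$ is $\hat\mu$. The Stiefel manifold $\St$ consists of the $n\times r$ matrices with orthonormal columns. Following \citet{zweig}, $d_P(X,Y)$ is the minimum of $\|X-Y\Pi\|$ over signed permutation matrices $\Pi$. As in that paper, $n>2r$ throughout.

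\subsection{Interventional SDEs}

An environment is specified by a shift $c\in\R^n$. In it we observe the stationary distribution of
\begin{equation}\label{eq:sde}
dX_t=(v(X_t)+c)\,dt+\sqrt{\epsilon}\,dW_t,
\end{equation}
where $W$ is standard Brownian motion and $\epsilon>0$ is the noise level. The choice $c=0$ gives observational data. We write $k$ for the number of environments and $c_1,\dots,c_k$ for their shifts.

\section{Related Work}

\subsection{Linear Drifts}

For linear SDEs with Brownian noise, the stationary covariance solves a Lyapunov equation. \citet{dettling} identify the drift from this equation when the noise covariance is known and the drift follows a known graph without 2-cycles. \citet{saleh} shows that, under conditions on the graph and the spectrum, one intervention per strongly connected component gives generic recovery up to scale. \citet{recke} obtain generic identifiability up to scale without interventions when the driving noise is non-Gaussian. Our noise is Gaussian, and the extra information comes from the drift. In this respect our result resembles the use of nonlinearity in additive noise models \citep{hoyer}.

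\subsection{Nonlinear Drifts}

\citet{sd1} identify a nonparametric drift from one stationary density, given the diffusivity and an acyclic graph. \citet{sd2} allow a known graph with cycles, provided it has no 2-cycles and the density satisfies a concavity condition. These results do not cover \eqref{eq:drift}, whose graph is typically complete in both directions and whose low-dimensional coordinates are unknown.

The closest work is \citet{zweig}, from which we take the model. Table~\ref{tab:compare} compares the guarantees. Our moment results build on three ideas from that paper: linearizing at small noise, projecting the Lyapunov equation away from $\im A$, and producing counterexamples by skew-symmetric perturbation. The proof of Theorem~\ref{thm:main} does not linearize.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Data & Environments & Activations & Error\\
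\midrule
Zweig et al., Thm.~4.7 & two moments & $\gtrsim r^2$ & known & $\poly(n,r,k)\,\epsilon^{1/2}$\\
Zweig et al., Thm.~4.8 & two moments & $\gtrsim r^2$ & unknown & $o(1)$ as $\epsilon\to0$\\
Theorem~\ref{thm:main} & distribution & $1$ & unknown & $0$ at any $\epsilon>0$\\
Theorem~\ref{thm:moments}(a) & covariances & $2$ & unknown & $O(\epsilon^{1/2})$\\
Theorem~\ref{thm:moments}(b) & covariances & $\gtrsim\log(2r)$ & unknown & $\poly(r,k)\,n\,\epsilon^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for recovering $A$ and $B$ in \eqref{eq:drift}.}
\label{tab:compare}
\end{table}

\section{Main Results}

We first assume access to a whole stationary distribution, and then restrict the data to two moments.

\subsection{Arbitrary noise}

Given $B$ and $\sigma$, the output weights that make the drift dissipative form the set
\[
\Omega=\Big\{A\in\R^{n\times r}:\ \limsup_{\|x\|\to\infty}\frac{x^TA\sigma(Bx)}{\|x\|^2}<1\Big\}.
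\]
For Lipschitz $\sigma$, this set is open, convex and contains $0$. For $A\in\Omega$, the SDE \eqref{eq:sde} has a unique stationary distribution.

\begin{assumption}\label{ass:general}
The matrix $B$ has rank $r$ and rows of unit norm. Each $\sigma_j$ is globally Lipschitz and is not an affine function. The matrix $A$ ranges over $\mathcal M$, which is either $\Omega$ with Lebesgue measure or, when $\St\subset\Omega$, the manifold $\St$ with its uniform measure.
\end{assumption}

The condition on row norms only fixes a scale. ReLU, $\tanh$ and $\sin$ are all allowed. If the activations are bounded, then $\Omega=\R^{n\times r}$, so the feedback can be strong enough to create several stable equilibria.

We prove uniqueness in a larger class than the model itself. Let $\mathcal F_r$ consist of all drifts
\[
\tilde v(x)=\tilde A f(\tilde Bx)-x+\tilde c,
\]
where $\tilde A\in\R^{n\times r}$, $\tilde B\in\R^{r\times n}$ and $\tilde c\in\R^n$ are arbitrary, and $f:\R^r\to\R^r$ is any globally Lipschitz map. For instance, $f$ may be a deep network.

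\begin{theorem}\label{thm:main}
Fix $B$ and $\sigma$ as in Assumption~\ref{ass:general}, any $c\in\R^n$ and any $\epsilon>0$. The following holds for almost every $A\in\mathcal M$. If the stationary distribution of \eqref{eq:sde} is also stationary for
\[
dX_t=\tilde v(X_t)\,dt+\sqrt{\tilde\epsilon}\,dW_t
\]
with $\tilde v\in\mathcal F_r$ and $\tilde\epsilon>0$, then $\tilde v=v+c$ and $\tilde\epsilon=\epsilon$.
\end{theorem}

The exceptional set does not depend on $(\tilde v,\tilde\epsilon)$. With $c=0$, the theorem says that observational data determine the outcome of every shift intervention. They also determine $r$, as the smallest width that fits the data, and the individual parameters.

\begin{corollary}\label{cor:weights}
In Theorem~\ref{thm:main}, suppose that $f=\tilde\sigma$ acts coordinatewise. After relabeling the hidden units, there are nonzero $\alpha_j,\beta_j$ such that $\tilde a_j=\alpha_ja_j$, $\tilde b_j=\beta_jb_j$, and $\alpha_j\tilde\sigma_j(\beta_j\,\cdot)-\sigma_j$ is constant. In particular, if all these vectors have unit norm, then $d_P(\tilde A,A)=d_P(\tilde B^T,B^T)=0$.
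\end{corollary}

The proofs are in Appendix~\ref{app:main}. We outline the two stages here.

The first stage finds $\ker B$. Noise injected along $\ker\tilde B$ never enters the nonlinearity, so any candidate model forces Gaussian decay of $\hat\mu$ in those directions. We show that $\hat\mu$ decays more slowly along a sequence of frequencies at bounded distance from each line $\R b_j$. Hence $b_j\perp\ker\tilde B$. For a network without feedback, meaning $BA=0$, slow decay follows from a growth argument for entire functions. We then transfer it to almost every $A$, using analytic dependence on $A$ and the two-constants theorem. The activations themselves need no smoothness.

The second stage conditions on $BX$. Stationarity forces the conditional variances of the remaining coordinates to be constant along the difference of two candidate drifts. Because no activation is affine, these variances form a coordinate system on some open set, and the drifts must agree there. The conditional means then extend the agreement to the whole space.

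Neither nonlinearity nor genericity can be removed from the theorem.

\begin{proposition}\label{prop:sharp}
Let $r\ge2$, $c=0$ and $A,B^T\in\St$, with $A\in\Omega$. In each of the following cases, infinitely many drifts in $\mathcal F_r$ have the same stationary distribution as \eqref{eq:sde} at noise level $\epsilon$:
\textup{(i)} $\sigma(z)=\gamma z$ with $0<\gamma<1$;
\textup{(ii)} $A=B^T$, with any Lipschitz activations.
\end{proposition}

See Appendix~\ref{app:sharp} for the proof.

\subsection{Two moments at small noise}

Theorem~\ref{thm:main} uses the entire distribution, while \citet{zweig} use only means and covariances. Their intervention count can also be reduced with that data. We work under their Assumption~4.4, which we restate.

\begin{assumption}\label{ass:small}
The matrices $A,B^T$ are independent and uniform on $\St$. Independently of them, the shifts $c_i$ are iid $\mathcal N(0,I)$. Each $\sigma_j\in C^2$ is odd, has $\sigma_j''\ne0$ almost everywhere, and satisfies
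\[
0<\tau\le\sigma_j'\le\gamma<1,\qquad|\sigma_j''|\le M,\qquad
\Var_{g\sim\mathcal N(0,1)}\big(1/\sigma_j'(g)\big)\ge\nu>0.
\]
\end{assumption}

This implies Assumption~\ref{ass:general} with $\mathcal M=\St$. So, conditionally on $B$ and the shift, the conclusion of Theorem~\ref{thm:main} holds with probability one. Whenever Assumption~\ref{ass:small} is in force, the constants in $\lesssim$, in $\poly$ and in $\tilde C>0$ may depend on $\gamma,\tau,M,\nu$.

Let $\Theta$ be the compact set of tuples $\theta=(A,B,D_1,\dots,D_k)$ with $A,B^T\in\St$ and each $D_i$ diagonal with entries $d_{ij}\in[\tau,\gamma]$. Define $\omega_i(\theta)$ by
\begin{equation}\label{eq:lyap}
(K_i-I)\omega_i+\omega_i(K_i-I)^T+I=0,\qquad K_i=AD_iB.
\end{equation}
The true tuple $\theta^*$ has $D_i=J\sigma(Bx_i^*)$, where $x_i^*$ is the unique zero of $v+c_i$. Let $\Sigma_\epsilon^i$ be the stationary covariance in environment $i$. As $\epsilon\to0$, the stationary mean tends to $x_i^*$ and $\Sigma^i_\epsilon/\epsilon$ tends to $\omega_i(\theta^*)$ \citep[Theorem~4.6]{zweig}. We take $\tilde A,\tilde B$ from any minimizer
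\begin{equation}\label{eq:estimator}
\tilde\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ \max_{i\le k}\|\omega_i(\theta)-\Sigma_\epsilon^i/\epsilon\|.
\end{equation}
This estimator uses neither the means nor the values of the shifts. About the activations, it uses only the bounds $\tau$ and $\gamma$.

\begin{theorem}\label{thm:moments}
Under Assumption~\ref{ass:small}, let $\mathrm{err}_\epsilon=d_P(\tilde A,A)+d_P(\tilde B^T,B^T)$.
\begin{enumerate}
\item[(a)] If $k=2$, then for every $n>2r$, almost surely $\sup_{\epsilon>0}\epsilon^{-1/2}\,\mathrm{err}_\epsilon<\infty$.
\item[(b)] If $k\gtrsim\log(2r)$ and $n\ge\poly(r,k)$, then with probability at least $1-e^{-\tilde Ck}-e^{-n^{1/3}/4}$,
\[
\mathrm{err}_\epsilon\le\poly(r,k)\,n\,\epsilon^{1/2}\qquad\text{for all }\epsilon>0.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:moments}. Finding $\im A$ as the span of the vectors $x_i^*-c_i$ takes at least $r$ environments, so we find it from the covariances. Each quadratic form $2\omega_i-I$ vanishes on $(\im A)^\perp$. As a result, the quotient of two of these matrices generically has $r$ Jordan blocks of size two, and the image of its nilpotent part is $\im A$. A dual construction gives $\im B^T$. Taking a quotient of two matrices is familiar from Jennrich's method for tensor decomposition \citep{harshman}, where the quotient is diagonalizable.

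\begin{proposition}\label{prop:one}
Under Assumption~\ref{ass:small} with $r\ge2$ and $k=1$, almost surely there is a model $(\tilde A,\tilde B,\tilde\sigma)$ with the same limiting moments $(x_1^*,\omega_1)$ under the shift $c_1$, and with $\im\tilde B^T\ne\im B^T$. It has $\tilde A,\tilde B^T\in\St$, and $\tilde\sigma$ meets the conditions of Assumption~\ref{ass:small} with constants arbitrarily close to $\gamma,\tau,M,\nu$.
\end{proposition}

The proof is in Appendix~\ref{app:one}.

\section{Discussion}

The number of environments needed depends on how much of each distribution is used. With equilibria alone it is at least $n-r$ \citep[Proposition~4.5]{zweig}. With limiting covariances it is two, and with the full distribution it is one. Theorem~\ref{thm:main} also confirms, for full distributions, the conjecture that a unique equilibrium is unnecessary.

Our results concern population quantities, and we report no experiments. Theorem~\ref{thm:main} gives no sample complexity. Its proof uses high frequencies of $\hat\mu$, which are hard to estimate, so interventions may still reduce the sample size considerably. We do not know whether the logarithm in Theorem~\ref{thm:moments}(b) is needed. Like the earlier nonlinear results, ours rely on isotropic noise and a common decay rate.

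\section{Conclusion}

A generic dissipative two-layer drift of width $r<n/2$ is determined by one stationary distribution at any noise level, provided that no activation is affine. When the data are two moments at vanishing noise and $r\ge2$, the threshold is two interventions. Finite-sample rates and unequal decay rates are natural next problems.

\appendix
\section{Proofs of Results}

We repeatedly use the fact that a real-analytic function on a connected analytic manifold is nonzero almost everywhere once it is nonzero at one point. Both $\Omega$ and $\St$ are such manifolds.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:weights}}\label{app:main}

Replace $X$ by $(X-c)/s$ and $\sigma_j(z)$ by $\sigma_j(sz+b_j^Tc)/s$, where $s=\sqrt{\epsilon/2}$. This preserves Assumption~\ref{ass:general}, $\Omega$ and $\mathcal F_r$. We may therefore assume $c=0$ and $\epsilon=2$. Write $v_A$ for the drift, $\mathcal L_A=\Delta+v_A\cdot\nabla$ for the generator, and $\mu_A$ for the stationary law. Constants $C$ may change from line to line.

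We need six lemmas. The first is an instance of standard perturbation theory for invariant measures; see \citet{assaraf} for related results. We give a proof because our perturbation is unbounded.

\begin{lemma}\label{lem:analytic}
For each $A_1\in\Omega$ there is a weight $w(x)=e^{\kappa\|x\|^2}$, $\kappa>0$, with the following property. Let $\mathcal B$ be the space of complex Borel functions with finite norm $\sup|f|/w$. Then $A\mapsto\mu_A$ extends from real $A$ near $A_1$ to a bounded holomorphic map from a complex neighborhood of $A_1$ into the dual of $\mathcal B$.
\end{lemma}

\begin{proof}
There is $\delta>0$ such that $x^Tv_A(x)\le C-\delta\|x\|^2$ for all real $A$ near $A_1$. With $\kappa=\delta/4$,
\begin{equation}\label{eq:weight}
\mathcal L_Aw=\big(2\kappa x^Tv_A+2\kappa n+4\kappa^2\|x\|^2\big)w\le\big(C-\tfrac{\delta^2}{4}\|x\|^2\big)w.
\end{equation}
Let $\mathsf P_A$ be the time-one transition operator. By \eqref{eq:weight}, $\mathsf P_Aw\le e^{-1}w+C$. The transition density is continuous and positive, so the kernel has a uniform minorization on each sublevel set of $w$. Under these two conditions, Harris' theorem \citep{hm} gives a unique invariant law $\mu_A$, which integrates $w$, and geometric convergence of $\mathsf P_A^l$ to $f\mapsto\mu_A(f)\mathbf 1$ in operator norm on $\mathcal B$. In particular, with $\Pi f=\mu_{A_1}(f)\mathbf1$, the operator $I-\mathsf P_{A_1}+\Pi$ is invertible.

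Let $X$ have drift $v_{A_1}$. For complex $A$, put $\vartheta_s=(A-A_1)\sigma(BX_s)$ and define
\[
\mathcal E_A=\exp\Big(\frac1{\sqrt2}\int_0^1\vartheta_s^TdW_s-\frac14\int_0^1\vartheta_s^T\vartheta_s\,ds\Big),
\qquad \mathsf P_Af(x)=E_x[f(X_1)\mathcal E_A].
\]
Girsanov's theorem applies to drifts of linear growth, so this agrees with the earlier definition for real $A$. It also gives
\[
E_x\big[w(X_1)|\mathcal E_A|\big]
=E_x^{\operatorname{Re}A}\Big[w(X_1)\exp\Big(\frac14\int_0^1\|(\operatorname{Im}A)\sigma(BX_s)\|^2ds\Big)\Big]\le Cw(x),
\]
where the second expectation uses the drift $v_{\operatorname{Re}A}$. The inequality follows from It\^o's formula, since for small $\operatorname{Im}A$ the negative quadratic term in \eqref{eq:weight} absorbs the integrand.

On each path, $\mathcal E_A$ is an entire function of $A$. By the mean value inequality and the last display, the supremum of $w(X_1)|\mathcal E_A|$ over a smaller neighborhood is integrable. Hence $\mathsf P_Af(x)$ is holomorphic in $A$, and it is bounded by $C\|f\|_{\mathcal B}\,w(x)$. Cauchy's estimates show that its power series converges in operator norm. For real $A$ we have $\mu_A(I-\mathsf P_A+\Pi)=\mu_{A_1}$. So $\mu_{A_1}(I-\mathsf P_A+\Pi)^{-1}$ is the required extension.
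\end{proof}

We use the two-constants theorem in the following form \citep[Section~4.3]{ransford}. Let $\mathbb D$ be an open disc and $K\subset\mathbb D\cap\R$ a compact set of positive length. There is a positive continuous function $\varpi$ on $\mathbb D\setminus K$, the harmonic measure of $K$, with this property: if $f$ is holomorphic, $|f|\le C$ on $\mathbb D$ and $|f|\le\alpha\le C$ on $K$, then $|f|\le\alpha^{\varpi}C^{1-\varpi}$ on $\mathbb D\setminus K$.

\begin{lemma}\label{lem:spread}
Let $\xi_l\in\R^n$ and $0<s_l\to\infty$ be any sequences. The set
\[
\mathcal Z=\Big\{A\in\mathcal M:\ \limsup_{l\to\infty}s_l^{-1}\log|\hat\mu_A(\xi_l)|<0\Big\}
\]
either has measure zero or equals $\mathcal M$.
\end{lemma}

\begin{proof}
Put $f_l(A)=\hat\mu_A(\xi_l)$. The functions $e^{i\xi_l^Tx}$ have norm at most one in $\mathcal B$. By Lemma~\ref{lem:analytic}, $\mathcal M$ is therefore covered by countably many coordinate cubes $(-1,1)^d$, on each of which all the $f_l$ extend holomorphically to the polydisc of radius $2$ with a common bound.

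Suppose that a coordinate segment in such a cube meets the Borel set $\mathcal Z$ in positive length. Then there are $\delta>0$, $l_0$, and a compact subset $K$ of the segment of positive length, such that $|f_l|\le e^{-\delta s_l}$ on $K$ for all $l\ge l_0$. By the two-constants theorem, the whole segment lies in $\mathcal Z$.

If $\mathcal Z$ has positive measure in a cube, Fubini's theorem now shows that it contains $(-1,1)\times\mathcal Z_1$ for a set $\mathcal Z_1$ of positive measure. Repeating this for each coordinate shows that it contains the cube. It then contains every cube meeting that one, and by connectedness it equals $\mathcal M$.
\end{proof}

\begin{lemma}\label{lem:gauss}
If $\mu$ is stationary for a drift $\tilde v\in\mathcal F_r$ at noise level $\tilde\epsilon$, and $P$ is the orthogonal projection onto $\ker\tilde B$, then $|\hat\mu(\xi)|\le\exp(-\tilde\epsilon\|P\xi\|^2/4)$.
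\end{lemma}

\begin{proof}
Start from $X_0\sim\mu$ and set $Y_t=\sqrt{\tilde\epsilon}\int_0^te^{-(t-s)}P\,dW_s$. Since $\tilde BY_t=0$, the process $X-Y$ solves the SDE with drift $\tilde v$ and noise $\sqrt{\tilde\epsilon}(I-P)W$. It is thus independent of $Y$. Hence $|\hat\mu(\xi)|\le|Ee^{i\xi^TY_t}|=\exp(-\tilde\epsilon(1-e^{-2t})\|P\xi\|^2/4)$. Let $t\to\infty$.
\end{proof}

The next two lemmas concern a single hidden unit, and in them $\sigma:\R\to\R$ is a Lipschitz function. Let $Z$ be the scalar Ornstein--Uhlenbeck process with generator $L=\partial_z^2-z\partial_z$, and let $\varphi$ be the standard normal density. Define
\[
S=\int_0^\infty e^{-s}\sigma(Z_s)\,ds,\qquad h(z,\eta)=E_ze^{i\eta S},\qquad
\psi(t,\eta)=\int_\R e^{itz}h(z,\eta)\varphi(z)\,dz.
\]
Jensen's inequality gives $E_ze^{\lambda|S|}\le C_\lambda e^{C_\lambda|z|}$ for all $\lambda>0$. So $\psi$ is entire in $\eta$, and it is bounded on $|\eta|\le3$ uniformly in $t\in\R$. The proof below uses a growth argument of Wiman--Valiron type.

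\begin{lemma}\label{lem:rigid}
If there are $C,\delta>0$ with $|\psi(t,\eta)|\le Ce^{-\delta t^2}$ for all $t\in\R$ and $\eta\in[-1,1]$, then $\sigma$ is affine.
\end{lemma}

\begin{proof}
By the two-constants theorem and the maximum principle, the same bound holds for complex $|\eta|\le2$, with different $C$ and $\delta$. Fourier inversion then extends $h$ holomorphically to $\mathbb C\times\{|\eta|<2\}$, with
\[
|h(z,\eta)|\le e^{C(1+|z|^2)},\qquad h(z,0)=1.
\]
For real $\eta$, the Markov property makes $\exp(i\eta\int_0^te^{-s}\sigma(Z_s)ds)\,h(Z_t,e^{-t}\eta)$ a martingale. It\^o's formula gives, for real arguments,
\begin{equation}\label{eq:fk}
i\eta\,\sigma(z)\,h=\eta\,\partial_\eta h-\partial_z^2h+z\,\partial_zh.
\end{equation}
Differentiating at $\eta=0$ yields $\sigma=m-m''+zm'$, where $m=-i\partial_\eta h(\cdot,0)$. So $\sigma$ extends to an entire function with $|\sigma(z)|\le e^{C(1+|z|^2)}$, and \eqref{eq:fk} holds for complex arguments too.

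Let $\mathsf M(R)=\max_{|z|\le R}|\sigma(z)|$. We claim that $\mathsf M(R)\le CR^8$ for $R\ge1$. We may assume $\mathsf M(R)\ge1$. Choose a positive integer $N\le CR^2$ such that $|\sigma|,|h|\le e^N$ for $|z|\le R+2$ and $|\eta|\le1$.

Divide $[R,R+1]$ into $N$ equal steps. On one of them, $\mathsf M(R'+1/N)\le e\,\mathsf M(R')$. Take $|z_0|\le R'$ with $|\sigma(z_0)|=\mathsf M(R')$. Cauchy's estimates give $|\sigma(z)-\sigma(z_0)|\le e\,\mathsf M(R')/9$ when $|z-z_0|\le1/(10N)$. Therefore
\begin{equation}\label{eq:large}
|\sigma(z)|\ge\mathsf M(R)/2\qquad\text{for }|z-z_0|\le1/(10N).
\end{equation}

Next let $\mathsf H(\rho)$ be the maximum of $|h|$ over $|z-z_0|\le\rho/(10N)$ and $|\eta|\le\rho$. For $\rho\in[1/2,1]$ it lies in $[1,e^N]$, because $h(z_0,0)=1$. The same pigeonhole argument gives $\rho\in[1/2,1-1/(2N)]$ with $\mathsf H(\rho+1/(2N))\le e\,\mathsf H(\rho)$. The maximum $\mathsf H(\rho)$ is attained at a point with $|\eta|=\rho\ge1/2$. At that point, Cauchy's estimates with radius $1/(20N^2)$ in $z$ and $1/(2N)$ in $\eta$ give
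\[
|\partial_\eta h|\le CN|h|,\qquad|\partial_zh|\le CN^2|h|,\qquad|\partial_z^2h|\le CN^4|h|.
\]
By \eqref{eq:fk}, $|\sigma(z)|\le CR^8$ there, and \eqref{eq:large} proves the claim. By Liouville's theorem $\sigma$ is a polynomial. It is Lipschitz on $\R$, so it is affine.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $V(z)=\Var_z(S)$. If $\sigma$ is not affine, there is a point $z^*$ at which $\sigma$ is differentiable, $\sigma'(z^*)\ne0$ and $V'(z^*)\ne0$.
\end{lemma}

\begin{proof}
Let $m(z)=E_zS$. By the Markov property, $m=(1-L)^{-1}\sigma$ and $E_zS^2=(2-L)^{-1}(2\sigma m)(z)$. These equations show that $m$ and $V$ have locally Lipschitz second derivatives, and that $(2-L)V=2(m')^2$. Differentiating gives, almost everywhere,
\[
(2-L)m'=\sigma',\qquad(3-L)V'=4m'm''.
\]
The derivative of a locally Lipschitz function vanishes almost everywhere on its zero set. So at almost every point of $\{V'=0\}$ we obtain in turn $V''=V'''=0$, then $m'm''=0$, then $m''=0$, then $m'''=0$, and finally $\sigma'=2m'$.

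If there were no point $z^*$, then $\sigma'=0$ almost everywhere on $\{V'\ne0\}$, and hence $|\sigma'|\le2|m'|$ almost everywhere on $\R$. But $2m'(z)=2\int_0^\infty e^{-2s}E_z\sigma'(Z_s)\,ds$, so the $l$th Hermite coefficient of $2m'$ is $2/(2+l)$ times that of $\sigma'$. Since $\sigma'$ is not constant, $\|2m'\|_{L^2(\varphi)}<\|\sigma'\|_{L^2(\varphi)}$. This is a contradiction.
\end{proof}

We return to the full model. For $u\in\ker B$ and $l=0,1,2$, let $q_l$ be the measure on $\R^r$ given by $\phi\mapsto\mu_A\big((u^Tx)^l\phi(Bx)\big)$. Write $F(z)=A\sigma(z)$ and $\Delta_B=\sum_{i,j}(BB^T)_{ij}\partial_i\partial_j$. We test stationarity against $(u^Tx)^l\phi(Bx)$ with $\phi\in C_c^\infty(\R^r)$, which is allowed because $\mu_A$ has all moments. Since $Bu=0$, there is no mixed second-order term, and we get
\begin{equation}\label{eq:marginal}
\Delta_Bq_l-\nabla\cdot\big((BF-z)q_l\big)-lq_l+l(u^TF)q_{l-1}+l(l-1)\|u\|^2q_{l-2}=0
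\end{equation}
in distributions, with $q_{-1}=q_{-2}=0$. Marginal Fokker--Planck equations also underlie the argument of \citet{sd1}.

\begin{lemma}\label{lem:conditional}
Each $q_l$ has a $C^1$ density, and $q_0>0$. For each $z\in\R^r$, the gradients at $z$ of
\[
m_u=q_1/q_0=E[u^TX\mid BX=\cdot\,],\qquad V_u=q_2/q_0-m_u^2=\Var(u^TX\mid BX=\cdot\,)
\]
are real-analytic functions of $A\in\Omega$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:analytic} and the Riesz representation theorem, the $q_l$ extend to complex $A$ near any $A_1\in\Omega$ as measures of uniformly bounded total variation. Equation \eqref{eq:marginal} persists by the identity theorem.

Its principal part is elliptic with constant real coefficients, and the other coefficients are Lipschitz. Since $\Delta_Bq_l$ is locally a measure plus the divergence of a measure, $q_l\in L^p_{\rm loc}$ for some $p>1$. Interior $L^p$ estimates and Sobolev embedding then give $W^{1,p}_{\rm loc}$ for every finite $p$, and then $W^{2,p}_{\rm loc}$ \citep[Chapters~7 and~9]{gt}. So the $q_l$ are bounded in $C^{1,1/2}$ on each ball, locally uniformly in complex $A$.

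It follows that $q_l(z)$ and $\nabla q_l(z)$ are locally uniform limits of their mollifications, which are holomorphic in $A$. They are therefore holomorphic. For real $A$, the density $q_0$ is a nonnegative, nonzero solution of \eqref{eq:marginal} with $l=0$. It is positive by Harnack's inequality \citep[Theorem~8.20]{gt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{A network without feedback.} Since $n-r\ge r$, there is $A_0\in\mathcal M$ of rank $r$ with $BA_0=0$. Let $u_1^T,\dots,u_r^T$ be the rows of $A_0^\dag$. Then $u_j\in\ker B$, and these vectors stay fixed when $A$ varies.

Consider the stationary solution at $A=A_0$, indexed by $t\in\R$. The process $Z=BX$ is centered Gaussian with $E[Z_sZ_t^T]=e^{-|s-t|}BB^T$. Variation of constants gives
\[
u_j^TX_0=\int_0^\infty e^{-s}\sigma_j(Z_{-s,j})\,ds+\zeta_j,
\]
where $\zeta_j\sim\mathcal N(0,\|u_j\|^2)$ is independent of $Z$. The process $(Z_{-s}-e^{-s}Z_0)_{s\ge0}$ is independent of $Z_0$. So, given $Z_0=z$, the path $(Z_{-s,j})_{s\ge0}$ is the scalar Ornstein--Uhlenbeck process started at $z_j$. Writing $\psi_j$ and $V_j$ for the scalar functions associated with $\sigma_j$, we obtain at $A=A_0$
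\begin{equation}\label{eq:witness}
\hat\mu_{A_0}(tb_j+\eta u_j)=e^{-\eta^2\|u_j\|^2/2}\psi_j(t,\eta),\qquad V_{u_j}(z)=V_j(z_j)+\|u_j\|^2.
\end{equation}

By Lemma~\ref{lem:rigid}, for each integer $l\ge2$ there are $t_{jl}\in\R$ and $\eta_{jl}\in[-1,1]$ with $|\psi_j(t_{jl},\eta_{jl})|>l\exp(-t_{jl}^2/l)$. As $|\psi_j|\le1$, we have $|t_{jl}|\to\infty$. Put $\xi_{jl}=t_{jl}b_j+\eta_{jl}u_j$. Let $z^*\in\R^r$ have as its $j$th coordinate the point given by Lemma~\ref{lem:variance} for $\sigma_j$. Finally let $m=(m_{u_1},\dots,m_{u_r})$.

\emph{The generic set.} Almost every $A\in\mathcal M$ satisfies the following conditions.
\begin{enumerate}
\item[(G1)] $\limsup_{l}t_{jl}^{-2}\log|\hat\mu_A(\xi_{jl})|=0$ for every $j$.
\item[(G2)] $A$ has rank $r$.
\item[(G3)] The vectors $\nabla V_{u_1}(z^*),\dots,\nabla V_{u_r}(z^*)$ are linearly independent.
\item[(G4)] $A_0^\dag A-Jm(z)BA$ is invertible for every $z\in\mathbb Q^r$.
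\end{enumerate}
Indeed, all four hold at $A_0$: (G1) and (G3) follow from \eqref{eq:witness}, and the matrix in (G4) is the identity. Lemma~\ref{lem:spread} extends (G1) to almost every $A$. By Lemma~\ref{lem:conditional}, the other conditions ask that countably many analytic functions be nonzero. Fix $A$ satisfying (G1)--(G4), and let $(\tilde v,\tilde\epsilon)$ be any pair for which $\mu_A$ is stationary.

\emph{The input subspace.} Let $P$ project onto $\ker\tilde B$. If $Pb_j\ne0$, then Lemma~\ref{lem:gauss} bounds the limit superior in (G1) by $-\tilde\epsilon\|Pb_j\|^2/4<0$. Hence $Pb_j=0$ for all $j$, that is, $\ker\tilde B\subset\ker B$. Comparing dimensions gives $\tilde B=RB$ with $R$ invertible. Thus $\tilde v(x)=\tilde F(Bx)-x$, where $\tilde F(z)=\tilde Af(Rz)+\tilde c$.

\emph{The noise level.} Since $n>2r$, there is a unit vector $y$ with $A^Ty=0$ and $By=0$. In the true model, $y^TX$ and $BX$ solve autonomous equations driven by the independent noises $y^TW$ and $BW$. So under $\mu_A$, the variable $y^TX$ is standard normal and independent of $BX$. Testing stationarity of the candidate against $(y^Tx)\phi(Bx)$ gives $E[y^T\tilde F(BX)\phi(BX)]=0$ for all $\phi\in C_c^\infty$. Hence $y^T\tilde F(BX)=0$ almost surely. Testing against $(y^Tx)^2$ now gives $\tilde\epsilon=2$.

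\emph{The drift.} Equation \eqref{eq:marginal} therefore holds with both $F$ and $\tilde F$, for the same $q_l$. Put $g=F-\tilde F$ and subtract:
\[
\nabla\cdot(q_l\,Bg)=l\,(u^Tg)\,q_{l-1},\qquad l=0,1,2.
\]
Using the case $l=0$ in the other two gives $Bg\cdot\nabla(q_l/q_0)=l(u^Tg)q_{l-1}/q_0$. Thus, for every $u\in\ker B$,
\begin{equation}\label{eq:transport}
Bg\cdot\nabla m_u=u^Tg,\qquad Bg\cdot\nabla V_u=0.
\end{equation}
These identities hold everywhere, because both sides are continuous.

By (G3) and the second identity, $Bg=0$ in a neighborhood of $z^*$. The first identity then gives $g\perp\ker B$, so $g=0$ in that neighborhood. For $z$ near $z^*$ we therefore have $A(\sigma(z)-\sigma(z^*))\in\im\tilde A$. Varying one coordinate at a time and using $\sigma_j'(z_j^*)\ne0$ shows that $a_j\in\im\tilde A$. By (G2), $\im\tilde A=\im A$.

It follows that $g(z)=g(z)-g(z^*)\in\im A$ for every $z\in\R^r$. Write $g(z)=A\bar g(z)$. The first identity in \eqref{eq:transport}, applied to $u_1,\dots,u_r$, reads
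\[
\big(A_0^\dag A-Jm(z)BA\big)\bar g(z)=0.
\]
By (G4), $g$ vanishes on $\mathbb Q^r$, and by continuity it vanishes everywhere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
The proof above gives $\tilde B=RB$ and $A=\tilde AQ$, with $R$ and $Q$ invertible. Equality of the drifts implies that $\tilde\sigma(Rz)-Q\sigma(z)$ is constant. Let $R_i^T$ be the $i$th row of $R$. Taking the distributional Hessian of the $i$th component gives
\[
\tilde\sigma_i''(R_i^Tz)\,R_iR_i^T=\operatorname{diag}\big(Q_{i1}\sigma_1''(z_1),\dots,Q_{ir}\sigma_r''(z_r)\big).
\]
The right side is nonzero, because $Q$ is invertible and no $\sigma_j$ is affine. So $\tilde\sigma_i''\ne0$. The off-diagonal entries then force $R_i$ to have exactly one nonzero coordinate $\pi(i)$. The diagonal entries force $Q_{ij}=0$ for $j\ne\pi(i)$. Since $R$ is invertible, $\pi$ is a permutation, and the claim follows.
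\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $Q$ be any nonzero skew-symmetric $r\times r$ matrix. In case (i), the stationary law is $\mathcal N(0,\epsilon\omega)$, where $\omega$ solves \eqref{eq:lyap} with $K=\gamma AB$. Replacing $K$ by $A(\gamma B+QA^T\omega^{-1})$ preserves that equation, and hence the law.

In case (ii), the stationary density is the product of a Gaussian density on $\ker B$ and $q(Bx)$, where
\[
q(z)\propto\exp\Big(\frac2\epsilon\sum_j\int_0^{z_j}(\sigma_j(s)-s)\,ds\Big).
\]
For $\phi\in C_c^\infty(\R^r)$, the field $Q\nabla\phi$ has zero divergence. Adding the Lipschitz field $B^T(Q\nabla\phi/q)(Bx)$ to the drift therefore preserves the stationary density, and the new drift lies in $\mathcal F_r$. \qed

\subsection{Proof of Theorem~\ref{thm:moments}}\label{app:moments}

Since $\|K_i\|\le\gamma$, the formula $\omega_i=\int_0^\infty e^{(K_i-I)s}e^{(K_i-I)^Ts}ds$ shows that $\|\omega_i\|,\|\omega_i^{-1}\|\lesssim1$, and that $\omega_i$ is $O(1)$-Lipschitz in $K_i$. On $\Theta$ define
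\[
\rho(\theta,\theta')=\max_i\|\omega_i(\theta)-\omega_i(\theta')\|.
\]
We begin with a variant of the linearization bound of \citet[Theorem~4.6]{zweig}, with an explicit range of $\epsilon$.

\begin{lemma}\label{lem:linearize}
If $n\epsilon^{1/2}\le1$, then $\|\Sigma^i_\epsilon/\epsilon-\omega_i(\theta^*)\|\lesssim n\epsilon^{1/2}$. Consequently $\rho(\tilde\theta,\theta^*)\lesssim n\epsilon^{1/2}$ for all $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $Y=X-x_i^*$, with $X$ stationary. Its drift is $(K_i-I)y+\mathcal R(y)$, where $\|\mathcal R(y)\|\le M\|y\|^2/2$. The inner product of this drift with $y$ is at most $-(1-\gamma)\|y\|^2$. Testing stationarity against $\|y\|^2$ and $\|y\|^4$ gives $E\|Y_0\|^4\lesssim(n\epsilon)^2$. By variation of constants,
\[
Y_0=\sqrt\epsilon\,\zeta+\int_0^\infty e^{(K_i-I)s}\mathcal R(Y_{-s})\,ds,\qquad\zeta\sim\mathcal N(0,\omega_i).
\]
The integral has $L^2$ norm $O(n\epsilon)$, so $\|\Sigma_\epsilon^i-\epsilon\omega_i\|\lesssim n\epsilon^{3/2}+n^2\epsilon^2$. This proves the first claim. The second follows from \eqref{eq:estimator} and the triangle inequality when $n\epsilon^{1/2}\le1$, and from $\rho\lesssim1$ otherwise.
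\end{proof}

For $\theta\in\Theta$, put $\mathcal V=\im A+\im B^T$. Using \eqref{eq:lyap}, define
\begin{align*}
H_i&=2\omega_i-I=K_i\omega_i+\omega_iK_i^T,\\
G_i&=(2\omega_i)^{-1}H_i(2\omega_i)^{-1}=\tfrac14\big(\omega_i^{-1}K_i+K_i^T\omega_i^{-1}\big).
\end{align*}
The matrix $\omega_i$ preserves $\mathcal V$ and equals $I/2$ on $\mathcal V^\perp$. So $H_i$ and $G_i$ have the same rank, and their images lie in $\mathcal V$. Moreover,
\begin{equation}\label{eq:isotropic}
P_A^\perp H_iP_A^\perp=0,\qquad P_{B^T}^\perp G_iP_{B^T}^\perp=0.
\end{equation}
Given weights $t\in[0,1]^k$, set
\[
T_A=\Big(\sum_it_iH_i\Big)H_1^\dag,\qquad T_B=\Big(\sum_it_iG_i\Big)G_1^\dag.
\]
Both preserve $\mathcal V$ and vanish on $\mathcal V^\perp$. Let $N_A$ and $N_B$ be the nilpotent parts in their Jordan decompositions.

\begin{lemma}\label{lem:pencil}
Suppose every $H_i$ has rank $2r$. The characteristic polynomial of $T_A|_{\mathcal V}$ is $\chi^2$ for a monic polynomial $\chi$ of degree $r$. If $\chi$ has simple roots, then $\im N_A=\chi(T_A)\mathcal V\subset\im A$. The same statements hold for $T_B$, $N_B$ and $\im B^T$. Finally,
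\begin{equation}\label{eq:recoverK}
K_i=H_iP_A^\perp\big(P_{B^T}\omega_iP_A^\perp\big)^\dag,\qquad s_r\big(P_{B^T}\omega_iP_A^\perp\big)\ge s_{2r}(H_i).
\end{equation}
\end{lemma}

\begin{proof}
Split $\mathcal V$ into $\im A$ and its orthogonal complement, each of dimension $r$. By \eqref{eq:isotropic}, in this splitting
\[
H_i=\begin{pmatrix}*&Q_i\\Q_i^T&0\end{pmatrix},\qquad
T_A=\begin{pmatrix}QQ_1^{-1}&*\\0&Q^TQ_1^{-T}\end{pmatrix},\qquad Q=\sum_it_iQ_i,
\]
with each $Q_i$ invertible. Both diagonal blocks have the characteristic polynomial $\chi(\lambda)=\det(\lambda Q_1-Q)/\det Q_1$. By Cayley--Hamilton, the diagonal blocks of $\chi(T_A)$ vanish, so $\chi(T_A)\mathcal V\subset\im A$. On the two-dimensional generalized eigenspace of a simple root $\lambda_j$ of $\chi$, we have $\chi(T_A)=\chi'(\lambda_j)(T_A-\lambda_jI)=\chi'(\lambda_j)N_A$. This gives the equality of images. The proof for $T_B$ is the same.

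For \eqref{eq:recoverK}, note that $H_iP_A^\perp=K_i(P_{B^T}\omega_iP_A^\perp)$. Restricting to $\mathcal V\cap(\im A)^\perp$ shows that $s_r(H_iP_A^\perp)\ge s_{2r}(H_i)$. As $\|K_i\|\le1$, the inequality follows. Hence $P_{B^T}\omega_iP_A^\perp$ has image $\im B^T$. Multiplying on the right by its pseudoinverse gives $K_iP_{B^T}=K_i$.
\end{proof}

For $\Lambda\ge1$, call $\theta$ \emph{$\Lambda$-regular} if the following conditions hold for some $t\in[0,1]^k$.
\begin{enumerate}
\item[(R1)] $s_{2r}(H_i)\ge1/\Lambda$ for every $i$.
\item[(R2)] For each of $T=T_A$ and $T=T_B$, the roots of $\chi$ are the centers of $r$ disjoint closed discs of radius at most one that avoid $0$. On their boundaries, $\|(\lambda I-T)^{-1}\|\le\Lambda$. In addition, $s_r(N_A),s_r(N_B)\ge1/\Lambda$.
\item[(R3)] The diagonal entries of $\sum_it_iD_i$ are at least $1/\Lambda$ from each other and from $0$.
\end{enumerate}

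\begin{lemma}\label{lem:stable}
There is $p=\poly(\Lambda,r,k)$ with the following property. If $\theta$ is $\Lambda$-regular and $\theta',\theta''\in\Theta$ satisfy $\rho(\theta,\theta')\le1/(2p)$, then
\[
d_P(A',A'')+d_P(B'^T,B''^T)\le8p\,\rho(\theta',\theta'').
\]
\end{lemma}

\begin{proof}
The left side is at most $4$, so we may assume $\rho(\theta',\theta'')\le1/(2p)$. Then both tuples lie in $\mathcal U=\{\theta'''\in\Theta:\rho(\theta,\theta''')\le1/p\}$. Fix the weights $t$ for which $\theta$ is regular. Call a matrix-valued function on $\mathcal U$ \emph{controlled} if its norm and its Lipschitz constant for $\rho$ are bounded by a polynomial in $\Lambda,r,k$ that does not depend on $p$. We will enlarge $p$ a fixed number of times, which only shrinks $\mathcal U$.

For matrices of equal rank, $\|X^\dag-Y^\dag\|\le2\|X^\dag\|\|Y^\dag\|\|X-Y\|$ \citep{wedin73}. Together with Weyl's inequality, this gives a rule. If $X$ is controlled, has rank at most $l$ on $\mathcal U$, and has $s_l(X(\theta))\ge1/\poly(\Lambda,r,k)$, then for large enough $p$ it has rank $l$ on $\mathcal U$ and $X^\dag$ is controlled.

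The matrices $H_i$ and $G_i$ are controlled and have rank at most $2r$. By (R1) and the rule, they have rank $2r$ on $\mathcal U$, and $T_A,T_B$ are controlled. Let $T$ be either of these. By (R2) and the Neumann series, its resolvent is controlled on the $r$ fixed circles. So the Riesz projections $\Pi_j$ of the discs are controlled and have rank two.

By Lemma~\ref{lem:pencil}, the nonzero eigenvalues of $T$ have even multiplicity at every point of $\mathcal U$. Each disc therefore contains a single double eigenvalue $\lambda_j=\frac12\operatorname{tr}(T\Pi_j)$, and these are the $r$ simple roots of $\chi$. The nilpotent part $\sum_j(T-\lambda_jI)\Pi_j$ is thus controlled. Lemma~\ref{lem:pencil}, (R2) and the rule now show that $P_A=N_AN_A^\dag$ and $P_{B^T}=N_BN_B^\dag$ on $\mathcal U$, and that both are controlled.

By \eqref{eq:recoverK} and the rule, each $K_i$ is controlled. So is
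\[
\sum_it_iK_i=A\Big(\sum_it_iD_i\Big)B.
\]
The right side is a singular value decomposition. By (R3) and Weyl's inequality, its $r$ singular values are at least $1/(2\Lambda)$ from each other and from $0$ throughout $\mathcal U$. By the $\sin\theta$ theorem \citep{wedin72}, each corresponding singular vector changes, up to sign, by at most $O(\Lambda)$ times the change in the matrix. This proves the lemma.
\end{proof}

It remains to verify regularity. As before, we compute at a network without feedback.

\begin{lemma}\label{lem:blocks}
Suppose $BA=0$, and let $\ell(d)=d/(4+d^2)$. Then $s_{2r}(H_i)\gtrsim1$. The mutually orthogonal planes with bases $(a_j,b_j)$ are invariant under $T_A$ and $T_B$, which act on them by
\begin{equation}\label{eq:blocks}
\sum_it_i\frac{d_{ij}}{d_{1j}}\begin{pmatrix}1&d_{ij}-d_{1j}\\0&1\end{pmatrix}
\qquad\text{and}\qquad
\sum_it_i\frac{\ell(d_{ij})}{\ell(d_{1j})}\begin{pmatrix}1&0\\d_{1j}-d_{ij}&1\end{pmatrix}.
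\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:lyap} splits over these planes. Writing $d=d_{ij}$, on the $j$th plane
\[
K_i=\begin{pmatrix}0&d\\0&0\end{pmatrix},\quad
2\omega_i=\begin{pmatrix}1+d^2/2&d/2\\d/2&1\end{pmatrix},\quad
H_i=\frac d2\begin{pmatrix}d&1\\1&0\end{pmatrix},\quad
G_i=2\ell(d)\begin{pmatrix}0&1\\1&-d\end{pmatrix}.
\]
The claims follow from $d\in[\tau,\gamma]$ and matrix multiplication.
\end{proof}

Note that $\ell'\ge3/25$ on $[0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:moments}(a)]
Given $A$ and $B$, the map $x\mapsto x-A\sigma(Bx)$ is a bi-Lipschitz bijection. So $Bx_1^*$ and $Bx_2^*$ are independent and have densities. The map $z\mapsto(\sigma_j'(z_j))_j$ is $C^1$, with Jacobian invertible almost everywhere. Hence, as observed by \citet{zweig}, the diagonal of each $D_i$ has a density. Thus $\theta^*$ has a density on the connected analytic manifold $\St\times\St\times(\tau,\gamma)^{2r}$.

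Take $t=(0,1)$. A tuple is $\Lambda$-regular for some finite $\Lambda$ whenever the following hold:
\begin{itemize}
\item $\det(U^TH_iU)\ne0$ for $i=1,2$, where $U=[A,B^T]$;
\item for both $T_A$ and $T_B$, the roots of $\chi$ are simple and nonzero, and $\chi(T)U$ has rank $r$;
\item the diagonal entries of $D_2$ are distinct.
\end{itemize}
Under the first condition, $H_1^\dag=U(U^TH_1U)^{-1}U^T$, and likewise for $G_1$. Each $\omega_i$ is rational in $\theta$. The coefficients of $\chi$ are polynomials in those of $\chi(\lambda)^2=\lambda^{2r-n}\det(\lambda I-T)$. So the conditions amount to the nonvanishing of finitely many rational functions of $\theta$.

By Lemma~\ref{lem:blocks}, they all hold when $BA=0$, $D_1=dI$, and $D_2$ has distinct entries different from $d$. They therefore hold almost everywhere. Apply Lemma~\ref{lem:stable} with $\theta=\theta'=\theta^*$ and $\theta''=\tilde\theta$, and then Lemma~\ref{lem:linearize}.
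\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}(b)]
We show that $\theta^*$ is close to a regular tuple without feedback.

\emph{Approximation.} The standard spherical and Gaussian tail bounds give $|b_j^Ta_l|\le n^{-1/3}$ and $|b_j^Tc_i|\le n^{1/6}$ for all indices, except with probability $2(r^2+rk)e^{-n^{1/3}/2}$. This is at most $e^{-n^{1/3}/4}$ for $n\ge\poly(r,k)$. On the good event, $\|BA\|\le rn^{-1/3}\le1/2$.

Let $A_0\in\St$ be the polar factor of $P_{B^T}^\perp A$. Then $BA_0=0$ and $\|A-A_0\|\le2\|BA\|$. From $Bx_i^*=BA\sigma(Bx_i^*)+Bc_i$ and $\|\sigma(z)\|\le\|z\|$, we get
\[
\|Bx_i^*-Bc_i\|\le2\|BA\|\|Bc_i\|\le2r^{3/2}n^{-1/6}.
\]
Let $\theta^0$ have weights $A_0,B$ and diagonal entries $d_{ij}=\sigma_j'(b_j^Tc_i)$. It follows that
\begin{equation}\label{eq:near}
\rho(\theta^0,\theta^*)\lesssim r^{3/2}n^{-1/6}.
\end{equation}

\emph{Separation.} Consider the following linear forms in $t$. For each $j$, take the diagonal entry and the nontrivial off-diagonal entry of each matrix in \eqref{eq:blocks}, and the sum $\sum_it_id_{ij}$. For each pair $j<l$, take the differences between units $j$ and $l$ of the two diagonal entries and of that sum. There are at most $5r^2$ forms. If all have modulus at least $\Delta\in(0,1]$ at some $t\in[0,1]^k$, then Lemma~\ref{lem:blocks} shows that $\theta^0$ is $O(k/\Delta^2)$-regular, using discs of radius $\Delta/3$.

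The variables $b_j^Tc_i$ are iid standard normal, so the $d_{ij}$ are independent. Suppose $d_{ij}$ lies outside an interval of length $s$ with probability $\pi$. Then $\nu\le\Var(1/d_{ij})\le\tau^{-4}(s^2+\pi)$. So $\pi\ge\pi_0:=\nu\tau^4/2$ whenever $s^2\le\pi_0$.

Fix a form, and condition on $d_{11},\dots,d_{1r}$. The coefficients of $t_2,\dots,t_k$ are then independent. Given also the $d_{il}$ with $l\ne j$, a coefficient of $t_i$ of modulus less than $\delta$ confines $d_{ij}$ to an interval of length $O(\delta)$. Here we use $\tau\le d_{ij}\le\gamma$ and the lower bound on $\ell'$. So there is a constant $\delta\in(0,1]$ such that, except with probability
\[
5r^2(1-\pi_0)^{k-1}\le e^{-\tilde Ck},
\]
every form has a coefficient of modulus at least $\delta$. The inequality holds for $k\gtrsim\log(2r)$.

On this event, draw $t$ uniformly from $[0,1]^k$. Each form has modulus less than $\Delta$ with probability at most $2\Delta/\delta$. For $\Delta=\delta/(11r^2)$, a union bound shows that some $t$ makes all the moduli at least $\Delta$.

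\emph{Conclusion.} On the intersection of the two events, $\theta^0$ is $O(kr^4)$-regular. The constant $p$ of Lemma~\ref{lem:stable} is then $\poly(r,k)$. By \eqref{eq:near}, $\rho(\theta^0,\theta^*)\le1/(2p)$ once $n\ge\poly(r,k)$. Apply Lemma~\ref{lem:stable} with $\theta=\theta^0$, $\theta'=\theta^*$ and $\theta''=\tilde\theta$, and then Lemma~\ref{lem:linearize}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}

We drop the index of the environment and write $z=Bx^*$. By the proof of Theorem~\ref{thm:moments}(a), almost surely $H$ has rank $2r$ and the entries of $D$ are distinct. The function $s\mapsto\sigma_j(s)-s\sigma_j'(s)$ has derivative $-s\sigma_j''(s)\ne0$ almost everywhere, so its zero set is null. Since $z$ has a density, almost surely $\sigma_j(z_j)\ne z_j\sigma_j'(z_j)$ for all $j$.

For a small nonzero skew-symmetric $Q$, put $\tilde K=K+AQA^T\omega^{-1}$. This matrix differs from $K$, has image $\im A$, and satisfies \eqref{eq:lyap} with the same $\omega$. It has a singular value decomposition $\tilde A\tilde D\tilde B$ whose factors tend to $A,D,B$ as $Q\to0$. If $\im\tilde B^T$ were equal to $\im B^T$, then \eqref{eq:recoverK} would give $\tilde K=K$. So these subspaces differ.

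Let $\tilde z=\tilde Bx^*$, and choose $\tilde\sigma_j(s)=\alpha_j\sigma_j(s)+\beta_js$ so that
\[
\tilde\sigma_j(\tilde z_j)=\tilde a_j^T(x^*-c),\qquad\tilde\sigma_j'(\tilde z_j)=\tilde D_{jj}.
\]
This linear system for $(\alpha_j,\beta_j)$ has determinant $\sigma_j(\tilde z_j)-\tilde z_j\sigma_j'(\tilde z_j)$, which is nonzero for small $Q$. Its solution tends to $(1,0)$ as $Q\to0$. Hence $\tilde\sigma$ meets the conditions of Assumption~\ref{ass:small}, with constants tending to the original ones. Since $x^*-c\in\im A=\im\tilde A$, the new shifted drift vanishes at $x^*$, and its Jacobian there is $\tilde K-I$. Its limiting moments are therefore $(x^*,\omega)$. \qed

\end{document}
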